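# Norm-Based Generalization Bounds for Transformers that Decay with Sequence Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that, in masked word prediction, the sample size of a Transformer is the number of masked tokens rather than the number of sequences. Take any $m$ sequences of length $T$ and hide each token independently with probability $p$. Uniformly over norm-bounded softmax Transformers of fixed depth, the loss on the hidden tokens is within $\tilde O(1/\sqrt{pmT})$ of the training loss on the visible ones. Nothing is assumed about the text, and $m=1$ is allowed. As a consequence, the BERT objective estimates the true conditional word probabilities as well as the best Transformer in the class, at the same rate and without any mixing assumption. The proof dominates the effect of a change of mask by a random constant depth circuit and then applies a switching lemma. The architecture is essential: for unrestricted models, we show that a sequence of length $T$ is worth only $\Theta(\sqrt T)$ samples.

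## 1 INTRODUCTION

Transformers (Vaswani et al., 2017) are trained on long documents, and in practice their training data is measured in tokens. Most generalization theory measures it in sequences. Edelman et al. (2022) proved a norm-based bound that grows logarithmically with the sequence length $T$. Trauger and Tewari (2024) removed this growth and applied their bound to the masked word prediction used in BERT (Devlin et al., 2019). Their bound is of order $1/\sqrt m$ for $m$ sequences, so it credits a book with no more data than a sentence.

Here we ask whether longer sequences provably help. There are two obstacles. The tokens of a document can depend on each other arbitrarily. Also, in a bidirectional model each token is the label of one prediction and part of the input to all the others, so there is no evident martingale structure.

*Our main result is a generalization bound for masked word prediction that decays as $1/\sqrt{pmT}$ and holds for every text.* Here $pmT$ is the expected number of hidden tokens. For depth $L$ Transformers with spectral norms at most $B$, the bound is

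$$
\Lambda\sqrt{\frac{P}{pmT}}\qquad\text{or}\qquad \Lambda\,\frac{r\ln^{3/2}(2P)}{\sqrt{pmT}},\qquad\text{where }\Lambda=(B\log T)^{O(L^3)}.
$$

The first form counts the parameters $P$. The second, which needs smooth nonlinearities, uses the total $1$-norm $r$ of the weights. At fixed depth $\Lambda$ is polynomial in $B$. The bounds therefore cover attention scores of order $\log T$, which a head needs in order to single out one position.

The test tokens are held out from the same documents as the training tokens. Some restriction of this kind is unavoidable. If each document repeats one random word, the gap to fresh documents can be of order $1/\sqrt m$ for every $T$.

Section 2 gives the background. Section 3 proves a concentration inequality for sums whose terms depend on the mask, and Section 4 applies it to Transformers. Section 5 treats the BERT objective on random text. Section 6 shows what happens for unrestricted models.

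### 1.1 Related works

The closest Transformer bounds are those of Edelman et al. (2022) and Trauger and Tewari (2024). They have been refined by Truong (2024), Li et al. (2026), and Sakai and Imaizumi (2026). Each of these treats a sequence as one sample. Henry et al. (2026) study a trade-off between the number and the length of training strings.

Lotfi et al. (2024) count tokens for left-to-right prediction. They also evaluate on the contexts of the training corpus, and the causal order lets them use Azuma's inequality. For masked models, Sheriff (2026) gives guarantees under a conditional mixing assumption. Chatterjee (2007a) and Dagan et al. (2021) learn from one dependent sample by pseudo-likelihood, assuming that it comes from an Ising model. To our knowledge, no earlier bound for bidirectional Transformers counts tokens without an assumption on the text.

Fixing the text and randomizing only the corruption is the setting of universal denoising (Weissman et al., 2005). Ordentlich (2020) showed that estimating the loss from the corrupted text can fail for general denoisers. Transductive bounds (El-Yaniv and Pechyony, 2009) require inputs that do not depend on the train-test split. They would apply only if the training tokens were also removed from every context.

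Our concentration proof starts from the exchangeable pair method of Chatterjee (2007b). Similar sums appear in the theory of uniform stability (Bousquet et al., 2020). The use of circuits is suggested by the result of Hao et al. (2022) that unique hard attention can be computed in constant depth.

## 2 BACKGROUND

We write $\log$ for the base $2$ logarithm and $\|\cdot\|$ for the Euclidean norm of a vector. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 Self-Attention and Transformers

The vocabulary has $K$ words. Position $t$ receives an input row $h^0_t\in\mathbb R^d$ with $\|h^0_t\|\le1$. This row is any fixed function of $t$ and of the word or mask symbol at $t$.

We use the block of Edelman et al. (2022), with $H$ heads and an optional residual connection $\rho\in\{0,1\}$. Each layer $l$ and head $j$ has its own $d\times d$ matrices $W_{QK},W_v,W_c$, and

$$
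a^{l,j}_{tu}=(h^{l-1}_t)^\top W_{QK}h^{l-1}_u,\qquad \pi^{l,j}_{t}=\operatorname{softmax}(a^{l,j}_{t}),\qquad o^{l,j}_t=\sum_u\pi^{l,j}_{tu}W_v^\top h^{l-1}_u,
$$

$$
h^l_t=\Pi\Big(\rho h^{l-1}_t+\sum_{j=1}^H W_c^\top\sigma\big(\Pi(o^{l,j}_t)\big)\Big).
$$

The prediction at $t$ is $\operatorname{softmax}(W_o^\top h^L_t)$, where $W_o\in\mathbb R^{d\times K}$.

Fix $B\ge\max(2,H)$. The normalization $\Pi$ is a $1$-Lipschitz map into the unit ball. The activation $\sigma$ acts elementwise, is $B$-Lipschitz, and has $\sigma(0)=0$. This allows ReLU and projection onto the ball. We call the architecture *smooth* if $\sigma$ and $\Pi$ also have $B$-Lipschitz derivatives. Examples are GELU and $\Pi(z)=z/\sqrt{1+\|z\|^2}$, once $B$ exceeds a constant.

### 2.2 Parameter Norms and Covering Numbers

Let $\theta\in\mathbb R^P$ list all the weights. Let $\|\theta\|_*$ be the maximum of the spectral norms of the matrices $W_{QK},W_v,W_c$ and the Euclidean norms of the columns of $W_o$. For any fixed $\theta_0$ and $r\ge1$, define

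$$
\Theta=\{\theta:\|\theta\|_*\le B\},\qquad \Theta_r=\{\theta\in\Theta:\|\theta-\theta_0\|_1\le r\}.
$$

Let $\mathcal N(\Theta',\epsilon)$ be the smallest size of a $B\epsilon$-net of $\Theta'$ in $\|\cdot\|_*$. This norm is at most the Euclidean norm. The volume bound and Maurey's lemma (Pisier, 1981) therefore give, for $\epsilon\le1$,

$$
\ln\mathcal N(\Theta_r,\epsilon),\ \ln\mathcal N(\Theta,\epsilon)=O\big(P\ln(3/\epsilon)\big),\qquad \ln\mathcal N(\Theta_r,\epsilon)=O\big(r^2\epsilon^{-2}\ln(2P)\big).\tag{1}
$$

### 2.3 Masked Word Prediction

A *corpus* is a list of $m$ sequences of length $T\ge2$. It has $N=mT$ tokens. Fix $1/T\le p\le1/2$ and draw independent Bernoulli$(p)$ variables $\omega_{it}$. Token $t$ of sequence $i$ is *hidden* if $\omega_{it}=1$ and *visible* otherwise.

Let $\ell_{it,\theta}$ be the cross entropy loss at position $t$ of sequence $i$ when both the hidden positions and position $t$ are masked. It does not depend on $\omega_{it}$. Define

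$$
\mathcal L_{\rm hid}(\theta)=\operatorname*{avg}_{(i,t):\,\omega_{it}=1}\ell_{it,\theta},\qquad \mathcal L_{\rm vis}(\theta)=\operatorname*{avg}_{(i,t):\,\omega_{it}=0}\ell_{it,\theta}.
$$

An empty average is set to $\ln K$. The training loss $\mathcal L_{\rm vis}$ masks one further word at a time and uses no hidden token. The test loss $\mathcal L_{\rm hid}$ measures how well the hidden tokens are filled in. The generalization gap of a class $\Theta'$ is

$$
\operatorname{Gap}(\Theta')=\max_{\text{corpus}}\ \mathbb E_\omega\sup_{\theta\in\Theta'}|\mathcal L_{\rm hid}(\theta)-\mathcal L_{\rm vis}(\theta)|.
$$

### 2.4 Constant Depth Circuits

Circuits have NOT gates and unbounded fan-in AND and OR gates. Their size counts gates and inputs. A *$\gamma$-random restriction* independently leaves each input free with probability $\gamma$, and otherwise fixes it to a uniform bit.

We use the following form of the switching lemma. It builds on Håstad (2014); see Rossman (2019) and Harsha et al. (2023), who prove stronger statements.

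**Theorem 2.1 (Criticality of circuits).** *There is an absolute constant $C_0\ge1$ with the following property. Suppose a Boolean function $f$ has a circuit of size $S\ge2$ and depth $D$. After a $\gamma$-random restriction, the probability that $f$ has decision tree depth at least $k$ is at most $\big(\gamma(C_0\log S)^D\big)^k$.*

## 3 CONCENTRATION OF MASKED SUMS

In this section $\omega\in\{0,1\}^T$ is the mask of one sequence, $\omega^s$ is $\omega$ with bit $s$ flipped, and $c_s=|\omega_s-p|$. Since $c_s\le p+\omega_s$,

$$
\ln\mathbb E\exp\Big(\lambda\sum_s c_s\Big)\le \lambda pT+(e^\lambda-1)pT\le3\lambda pT\qquad(0\le\lambda\le1).\tag{2}
$$

### 3.1 Sensitivity of One Circuit

For a function $f$ with any finite range, put $\operatorname{sens}(f,\omega)=\sum_s c_s\mathbf 1\{f(\omega)\ne f(\omega^s)\}$.

**Lemma 3.1.** *If a Boolean function $f$ has a circuit of size $S$ and depth $D$, and $\delta=\frac18(C_0\log S)^{-D}$, then $\mathbb E\,e^{\delta\operatorname{sens}(f,\omega)}\le2$.*

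*Proof.* Generate $\omega$ in three stages. First fix each bit to $0$ with probability $1-2p$. Then apply a $2\delta$-random restriction to the other bits. Finally fill the free bits uniformly.

Let $Y$ be the decision tree depth of $f$ after the second stage. Theorem 2.1 gives $\Pr[Y\ge k]\le4^{-k}$, so $\mathbb E2^Y\le2$.

Given $\omega$, the events that the bits were left free are independent, and bit $s$ was free with probability $2\delta c_s/(1-p)\ge2\delta c_s$. At most $Y$ free bits satisfy $f(\omega)\ne f(\omega^s)$. Hence

$$
\mathbb E[2^Y\mid\omega]\ge\prod_{s:\,f(\omega)\ne f(\omega^s)}(1+2\delta c_s)\ge e^{\delta\operatorname{sens}(f,\omega)}.\qquad\square
$$

### 3.2 Sums of Tracked Functions

Fix a size $S$, a depth $D$, and a number of output bits $b$, with $S\ge\max(T,b)$. We say that $g:\{0,1\}^T\to\mathbb R$ is *$(M,\Gamma)$-tracked* if $|g|\le M\le\Gamma$ and some random circuit $\mathcal C$ with these parameters satisfies

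$$
|g(\omega)-g(\omega')|\le\Gamma\Pr_{\mathcal C}[\mathcal C(\omega)\ne \mathcal C(\omega')]\qquad\text{for all }\omega,\omega'.
$$

The circuit need not approximate $g$. It only has to change, with some probability, when $g$ does.

**Lemma 3.2.** *Let $g_1,\dots,g_T$ be $(M,\Gamma)$-tracked, and suppose $g_t$ does not depend on $\omega_t$. Let $F=\sum_t(\omega_t-p)g_t(\omega)$. Then, for $|\lambda|\le1/M$,*

$$
\ln\mathbb Ee^{\lambda F}\le\kappa M\Gamma\,pT\lambda^2,\qquad \kappa=(b+\log T)(C_1\log S)^{D+2},
$$

*where $C_1\ge2$ is an absolute constant.*

*Proof.* By rescaling and changing signs, assume $M=1$ and $\lambda>0$. Set

$$
\delta=\tfrac18(4C_0\log S)^{-(D+2)},\qquad \beta=\ln(4T2^b),\qquad U=\beta\Gamma/\delta.
$$

It suffices to show that $\psi(\lambda):=\ln\mathbb Ee^{\lambda F}\le30UpT\lambda^2$. For $1/(10U)\le\lambda\le1$ this follows from (2), because $|F|\le\sum_s c_s$. So let $\lambda\le1/(10U)$.

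Let $\mu$ be the law of $\omega$ reweighted by $e^{\lambda F-\psi(\lambda)}$, and let $E$ be its relative entropy with respect to the original law. Since $\mathbb EF=0$, we have $\psi\ge0$, and so $E=\lambda\psi'-\psi\le\lambda\psi'$. We will use the entropy inequality $\mathbb E_\mu Z\le E+\ln\mathbb Ee^Z$. Together with (2), it gives

$$
A:=\mathbb E_\mu\sum_s c_s\le3pT+E.\tag{3}
$$

*Step 1: flipping one bit.* Condition on all bits except $s$, and let $F_0,F_1$ be the two values of $F$. The conditional mean of $(\omega_s-p)g_se^{\lambda F}$ is

$$
p(1-p)g_s\big(e^{\lambda F_1}-e^{\lambda F_0}\big)\le p(1-p)\big(e^{\lambda F_1}+e^{\lambda F_0}\big)\min\{1,\lambda|F_1-F_0|\}.
$$

The factor in front of the minimum is the conditional mean of $c_se^{\lambda F}$. Also $|F_1-F_0|\le1+V_s$, where $V_s=\sum_t c_t|g_t(\omega)-g_t(\omega^s)|$. Summing over $s$ gives

$$
\psi'(\lambda)=\mathbb E_\mu F\le\lambda A+\mathbb E_\mu\sum_s c_s\min\{1,\lambda V_s\}.\tag{4}
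$$

*Step 2: passing to circuits.* Draw tracking circuits $\mathcal C_1,\dots,\mathcal C_T$ independently. Given $\omega$, form a set $Q$ by including each $t$ independently with probability $\lambda\Gamma c_t\le1$. Write $\mathcal C_Q=(\mathcal C_t)_{t\in Q}$. For fixed $\omega$ and $s$,

$$
\Pr[\mathcal C_Q(\omega)\ne\mathcal C_Q(\omega^s)]\ge1-e^{-\lambda V_s}\ge\tfrac12\min\{1,\lambda V_s\}.
$$

Thus the last term of (4) is at most $2\,\mathbb E_\mu\operatorname{sens}(\mathcal C_Q,\omega)$, where the expectation now includes $Q$ and the circuits.

*Step 3: bounding their joint sensitivity.* Fix the circuits and a set $Q$. For each string $y$, the function $f_y=\mathbf 1\{\mathcal C_Q=y\}$ has size at most $S^4$ and depth at most $D+2$. When $y=\mathcal C_Q(\omega)$, we have $\operatorname{sens}(f_y,\omega)=\operatorname{sens}(\mathcal C_Q,\omega)$. Summing Lemma 3.1 over $y$ gives

$$
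\mathbb E_\omega e^{\delta\operatorname{sens}(\mathcal C_Q,\omega)}\le2\cdot2^{b|Q|}.
$$

Whatever $\omega$ is, a given set $Q$ is chosen with probability at most $(\lambda\Gamma)^{|Q|}$. So, under the original law and with $Q$ random,

$$
\mathbb E\,e^{\delta\operatorname{sens}(\mathcal C_Q,\omega)-\beta|Q|}\le1+2\sum_{q\ge1}\big(T\lambda\Gamma2^be^{-\beta}\big)^q\le1+\lambda\Gamma.
$$

The reweighting changes only the law of $\omega$, so the joint law still has relative entropy $E$. Since $\mathbb E_\mu|Q|=\lambda\Gamma A$, the entropy inequality gives

$$
\delta\,\mathbb E_\mu\operatorname{sens}(\mathcal C_Q,\omega)\le\beta\lambda\Gamma A+E+\lambda\Gamma.
$$

Insert this in (4), and use (3) and $pT\ge1$:

$$
\psi'\le3U\lambda A+2UE+2U\lambda\le11U\lambda pT+5UE\le11U\lambda pT+\tfrac12\psi'.
$$

Hence $\psi'(\lambda)\le22U\lambda pT$. Integrating finishes the proof. $\square$

### 3.3 Observations on Results

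Some hypothesis on the $g_t$ is needed. If $p=1/2$ and $g_t=\prod_{s\ne t}(2\omega_s-1)$, then $|F|=T/2$ always.

The usual hypothesis would be a worst-case bound on the influence of the bits. For softmax attention such bounds are exponential in the scores (Hahn, 2020), and this cannot be avoided. With scores of order $\log T$, a head can test whether any other token is hidden. Every flip of the all-visible mask then changes its output. Lemma 3.2 tolerates such masks because they are rare.

## 4 TRANSFORMER GENERALIZATION BOUNDS

### 4.1 Circuits that Track a Transformer

Fix a sequence, and write $g_{t,\theta}(\omega)=\ell_{t,\theta}(\omega)-\ln K$. Then $|g_{t,\theta}|\le2B$ and $g_{t,0}=0$.

**Lemma 4.1.** *There are parameters*

$$
\log S=(B\log T)^{O(L^2)},\qquad D=O(L),\qquad b=L\lceil\log T\rceil+1,\qquad\Gamma_0=B^{O(L^2)}
$$

*for which the following holds. Let $\theta,\theta'\in\Theta$ and $\epsilon=\|\theta-\theta'\|_*/(2B)$. Then $g_{t,\theta}-g_{t,\theta'}$ is $(\Gamma_0\epsilon,\Gamma_0)$-tracked. In a smooth architecture it is $(\Gamma_0\epsilon,\Gamma_0\epsilon)$-tracked.*

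The proof is in Appendix A. The circuit estimates every attention score to within $1$. It then follows a random path from position $t$ down to the input, choosing each step by the estimated attention. Constant accuracy is enough because it determines every attention weight up to a constant factor. For this reason no approximation error appears in the bounds below.

### 4.2 The Generalization Gap

**Theorem 4.2.** *There is an absolute constant $C$ such that, with $\Lambda=(B\log T)^{CL^3}$,*

$$
\operatorname{Gap}(\Theta)\le\Lambda\sqrt{\frac{P}{pmT}},\qquad \operatorname{Gap}(\Theta_r)\le\Lambda\Big(\frac{r^2\ln(2P)}{pmT}\Big)^{1/3}.
$$

*If the architecture is smooth, then also*

$$
\operatorname{Gap}(\Theta_r)\le\Lambda\,\frac{r\ln^{3/2}(2P)}{\sqrt{pmT}}.
$$

Appendix B derives this from Lemmas 3.2 and 4.1. In particular, a minimizer of $\mathcal L_{\rm vis}$ has expected hidden loss within $2\operatorname{Gap}$ of the best Transformer chosen with knowledge of the hidden tokens.

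The factor $\Lambda$ does not depend on the width or the vocabulary. At fixed depth and with $B$ polylogarithmic in $T$, it suffices to have $P\cdot\operatorname{polylog}(T)$ hidden tokens. They may all come from one document.

The exponent $1/2$ is optimal. Take a corpus split evenly between two words, and a model that ignores its input and has different losses on them. Its gap is proportional to the difference between the hidden and visible frequencies of one word. This difference has order $(pmT)^{-1/2}$.

## 5 THEORETICAL EXAMPLE: BERT TRAINING ON ARBITRARY TEXT

BERT uses the hidden tokens as its training labels, so it minimizes $\mathcal L_{\rm hid}$ itself. We now show that this does not overfit.

Let the corpus be random, with any joint distribution, and independent of the mask. Let $\mathcal V$ consist of the mask and the visible tokens. For a hidden position, let $\nu_{it}$ be the true distribution of its word given $\mathcal V$, and let $q_{it,\theta}$ be the Transformer's prediction. Define

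$$
\mathcal R(\theta)=\operatorname*{avg}_{(i,t):\,\omega_{it}=1}\operatorname{KL}(\nu_{it}\,\|\,q_{it,\theta}),
$$

with $\mathcal R=0$ if nothing is hidden.

**Corollary 5.1.** *Let $\Theta'$ be $\Theta$ or $\Theta_r$, and let $\hat\theta$ minimize $\mathcal L_{\rm hid}$ over $\Theta'$. For every distribution of the corpus,*

$$
\mathbb E\Big[\mathcal R(\hat\theta)-\min_{\theta\in\Theta'}\mathcal R(\theta)\Big]\le4\operatorname{Gap}(\Theta').
$$

*Proof.* Put $\bar{\mathcal L}(\theta)=\mathbb E[\mathcal L_{\rm hid}(\theta)\mid\mathcal V]$. Since $\mathcal L_{\rm vis}$ is a function of $\mathcal V$,

$$
\mathcal L_{\rm hid}-\bar{\mathcal L}=(\mathcal L_{\rm hid}-\mathcal L_{\rm vis})-\mathbb E[\mathcal L_{\rm hid}-\mathcal L_{\rm vis}\mid\mathcal V].
$$

Jensen's inequality gives $\mathbb E\sup_\theta|\mathcal L_{\rm hid}-\bar{\mathcal L}|\le2\operatorname{Gap}(\Theta')$. The excess of $\bar{\mathcal L}$ at $\hat\theta$ is at most twice this supremum. Finally, $\bar{\mathcal L}-\mathcal R$ does not depend on $\theta$. $\square$

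The true conditional distributions need not belong to the class, and the hidden tokens may be strongly dependent given $\mathcal V$. With about one mask per sequence, as in Trauger and Tewari (2024), the rate is $1/\sqrt m$. With a constant masking rate it is $1/\sqrt{mT}$.

## 6 THEORETICAL EXAMPLE: UNRESTRICTED MODELS

For left-to-right prediction, token-level bounds hold for every small class of models. This is false for masked prediction, so no argument that uses only covering numbers could prove Theorem 4.2.

In this section $m=1$, the words are bits, and $p\in(0,1/2]$ is fixed. A *model* is any rule that predicts a masked bit from a masked sequence. Its *error* on a sequence is the expected fraction of hidden bits that it gets wrong, with the fraction set to $0$ if none is hidden. A learner sees the visible bits and predicts the hidden ones. Its *excess error* is its error minus that of the best model in a class $\mathcal F$.

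**Theorem 6.1.** *For all sufficiently large $T$:*

1. *There is a class with $\log|\mathcal F|=O(\sqrt T)$ for which every learner has excess error at least $0.4$ on some sequence.*
2. *For every finite class there is a learner with excess error $O_p\big((\log|\mathcal F|/\sqrt T)^{1/3}\big)$ on every sequence.*

The proof is in Appendix C. A general model described by $P$ bits can thus require a document of length $\Omega(P^2)$, and $O(P^2)$ suffices for constant accuracy. A norm-bounded Transformer of fixed depth with $P$ parameters requires length only $\tilde O(P)$.

## 7 CONCLUSION AND FUTURE WORK

For masked word prediction, we have shown that the generalization gap of a norm-bounded Transformer decays with the total number of masked tokens, on every text. This relies on the structure of attention, since general models of the same description length can need quadratically longer documents.

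The factor $\Lambda$ is far too large for numerical use, and we do not expect its exponent $L^3$ to be optimal. It also remains open whether the norm-based rate for ReLU Transformers can be improved from exponent $1/3$ to $1/2$.

# Appendix

## A Proof of Lemma 4.1

We begin with an inequality for softmax. If $\pi=\operatorname{softmax}(a)$ and $\pi'=\operatorname{softmax}(a')$, then

$$
\|\pi-\pi'\|_1\le2\max\Big\{\sum_u\pi_u|a_u-a'_u|,\ \sum_u\pi'_u|a_u-a'_u|\Big\}.\tag{5}
$$

By symmetry, assume $\sum_ue^{a_u}\ge\sum_ue^{a'_u}$. Then $\pi'_u\ge\pi_ue^{-|a_u-a'_u|}$, so $(\pi_u-\pi'_u)_+\le\pi_u|a_u-a'_u|$. Summing over $u$ proves (5).

In Sections A.1 to A.3, the sequence and $\theta\in\Theta$ are fixed, and exactly the positions with $\omega_u=1$ are masked.

### A.1 Estimating the Scores

We define random states $\hat h^l_t$ in the unit ball, starting from $\hat h^0_t=h^0_t$. Let

$$
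\eta=B^{-8L},\qquad n=\lceil8B^2\eta^{-2}\ln(4LHT)\rceil.
$$

In layer $l$, compute scores $\hat a^{l,j}_{tu}$ from the states $\hat h^{l-1}$. For each $j$ and $t$, draw $n$ independent positions from $\operatorname{softmax}(\hat a^{l,j}_t)$. Replace $o^{l,j}_t$ by the average of $W_v^\top\hat h^{l-1}_u$ over these positions, and then apply the rest of the layer.

Each draw is made as $\arg\max_u(\hat a^{l,j}_{tu}+G_u)$, with fresh standard Gumbel variables $G_u$. This has the required softmax distribution. The same Gumbel variables are used for all masks.

*Accuracy.* Fix a mask. The averaged vectors have norm at most $B$, so the expected distance of an average from its conditional mean is at most $B/\sqrt n\le\eta/2$. By the bounded differences inequality, this distance exceeds $\eta$ with probability at most $e^{-n\eta^2/(8B^2)}$. With probability at least $3/4$, all $LHT$ distances are therefore at most $\eta$.

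On this event let $e_l=\max_t\|\hat h^l_t-h^l_t\|$. The scores in layer $l$ have error at most $2Be_{l-1}$. By (5), the attention outputs have error at most $5B^2e_{l-1}+\eta$. Thus

$$
e_l\le e_{l-1}+B^3(5B^2e_{l-1}+\eta),\qquad\text{and so}\qquad e_l+\eta\le B^8(e_{l-1}+\eta).
$$

It follows that $e_l\le B^{-8}$ for $l<L$. Every score then has error at most $1$, and we call the estimates *accurate* at this mask.

*Circuit size.* Fix the Gumbel variables; almost surely there are no ties. Give position $t$ the code $(t,\omega_t)$ in layer $0$. Its code in layer $l$ lists its previous code and the previous codes of its $Hn$ sampled positions. This code determines $\hat h^l_t$, and its length is at most

$$
w=(Hn+1)^L(\lceil\log T\rceil+1)=(B\log T)^{O(L^2)}.
$$

Whether $u$ beats $u'$ in a given draw depends on three codes, so it has a DNF with at most $2^{3w}$ terms. Whether $u$ wins is an AND of these comparisons. The winner's code is copied by an OR of ANDs. All codes are therefore computed in depth $O(L)$ and size $2^{O(w)}$, whatever the dimension $d$ is.

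### A.2 A One-Layer Inequality

We treat two kinds of state together. The first is $z^l_t=h^l_t$. In the smooth case we also allow $z^l_t=(h^l_t,\dot h^l_t)$, where a dot denotes the derivative along a direction $\dot\theta$ with $\|\dot\theta\|_*=1$.

For both kinds, a layer has the form

$$
z^l_t=\Phi\Big(z^{l-1}_t,\ \Big(\sum_u\pi^{l,j}_{tu}\,\phi_j(z^{l-1}_t,z^{l-1}_u)\Big)_{j\le H}\Big).\tag{6}
$$

Moreover, there is an $A=B^{O(L)}$ such that, on balls containing all the arguments that occur, $\|\phi_j\|\le A$ and the maps $\Phi$, $\phi_j$ and the scores are $A$-Lipschitz in each argument.

For the first kind this is immediate, with $\phi_j=v_u:=W_v^\top h^{l-1}_u$. For the second, suppress the layer and head indices and differentiate:

$$
\dot a_{tu}=\dot h_t^\top W_{QK}h_u+h_t^\top\dot W_{QK}h_u+h_t^\top W_{QK}\dot h_u,\qquad \dot v_u=\dot W_v^\top h_u+W_v^\top\dot h_u,
$$

$$
\dot o_t=\sum_u\pi_{tu}(\dot v_u+\dot a_{tu}v_u)-\Big(\sum_u\pi_{tu}\dot a_{tu}\Big)\Big(\sum_u\pi_{tu}v_u\Big).
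$$

We may thus take $\phi_j=(v_u,\ \dot v_u+\dot a_{tu}v_u,\ \dot a_{tu})$. If $y_t$ is the argument of the outer normalization, then

$$
\dot h^l_t=\Pi'(y_t)\Big[\rho\dot h^{l-1}_t+\sum_j\Big(\dot W_c^\top\sigma(\Pi(o_t))+W_c^\top\operatorname{diag}\big(\sigma'(\Pi(o_t))\big)\Pi'(o_t)\dot o_t\Big)\Big].
$$

These formulas give $1+\max_t\|\dot h^l_t\|\le B^{O(1)}(1+\max_t\|\dot h^{l-1}_t\|)$. Since $\dot h^0=0$, all the states have norm $B^{O(L)}$. Each map above is a sum of $O(H)$ products of a bounded number of factors. Each factor is bounded and Lipschitz with constant $B^{O(L)}$. This proves the claim about (6).

Now compare two masks $\omega,\omega'$, and let $\Delta^l_t=\|z^l_t(\omega)-z^l_t(\omega')\|$. Write $\bar\pi=\pi(\omega)+\pi(\omega')$. By (5), the average in head $j$ of (6) changes by at most

$$
3A^2\sum_u\bar\pi^{l,j}_{tu}\big(\Delta^{l-1}_t+\Delta^{l-1}_u\big).
$$

With $R=7HA^3=B^{O(L)}$, we obtain

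$$
\Delta^l_t\le R\Big(\Delta^{l-1}_t+\sum_{j,u}\bar\pi^{l,j}_{tu}\Delta^{l-1}_u\Big).\tag{7}
$$

### A.3 Following a Random Path

Start at $t_L=t$. For $l=L,\dots,1$, choose $j$ uniformly from $\{0,\dots,H\}$. If $j=0$, set $t_{l-1}=t_l$. Otherwise draw $t_{l-1}$ from $\operatorname{softmax}(\hat a^{l,j}_{t_l})$, using new Gumbel variables. Output $(t_{L-1},\dots,t_0,\omega_{t_0})$.

Fix all this randomness. The successor of every position can be computed as in Section A.1, and the successors can be followed in depth $O(L)$. So the output is computed by a random circuit $\mathcal C_{t,\theta}$ with the parameters stated in the lemma.

Fix two masks $\omega,\omega'$. With probability at least $1/2$, the estimates are accurate at both. Condition on such estimates. Let $q^l_t$ be the probability that the path started from position $t$ in layer $l$ gives different outputs on the two masks. Then $q^0_t=\mathbf 1\{\omega_t\ne\omega'_t\}$, so $\Delta^0_t\le2q^0_t$.

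Suppose head $j\ge1$ is chosen, and let $u,u'$ be the successors under the two masks. If $u\ne u'$, the outputs differ. If $u=u'$, they differ with probability $q^{l-1}_u$. In either case they differ with probability at least $(q^{l-1}_u+q^{l-1}_{u'})/2$. Accuracy implies that each estimated attention weight is at least $e^{-2}$ times the true one. Therefore

$$
q^l_t\ge\frac1{2e^2(H+1)}\Big(q^{l-1}_t+\sum_{j,u}\bar\pi^{l,j}_{tu}q^{l-1}_u\Big).
$$

Comparing this with (7), induction gives $\Delta^l_t\le2\big(2e^2(H+1)R\big)^lq^l_t$. Removing the conditioning costs a factor of $2$, so

$$
\|z^L_t(\omega)-z^L_t(\omega')\|\le B^{O(L^2)}\Pr[\mathcal C_{t,\theta}(\omega)\ne\mathcal C_{t,\theta}(\omega')].\tag{8}
$$

### A.4 Completing the Proof

Fix input $t$ of the circuit to $1$, since $g_{t,\theta}$ always masks position $t$. The loss is $2B$-Lipschitz in $h^L_t$, so (8) also bounds $|g_{t,\theta}(\omega)-g_{t,\theta}(\omega')|$.

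Next compare $\theta$ and $\theta'$ at one mask. Let $e_l$ now be the largest difference between their states in layer $l$. The scores differ by at most $\|\theta-\theta'\|_*+2Be_{l-1}$, and the values by at most $\|\theta-\theta'\|_*+Be_{l-1}$. By (5),

$$
e_l\le B^{O(1)}\big(e_{l-1}+\|\theta-\theta'\|_*\big).
$$

Hence $|g_{t,\theta}-g_{t,\theta'}|\le B^{O(L)}\epsilon$. Using $\mathcal C_{t,\theta}$ or $\mathcal C_{t,\theta'}$ with equal probability proves the first claim of the lemma.

In the smooth case, let $\mathbf y$ be the one-hot label. Then

$$
\dot g_{t,\theta}=\big(\operatorname{softmax}(W_o^\top h^L_t)-\mathbf y\big)^\top\big(\dot W_o^\top h^L_t+W_o^\top\dot h^L_t\big)
$$

is $B^{O(L)}$-Lipschitz in $(h^L_t,\dot h^L_t)$, so (8) bounds its changes too. Take $\dot\theta=(\theta-\theta')/\|\theta-\theta'\|_*$ and $\theta_\tau=\theta'+\tau(\theta-\theta')\in\Theta$. Then

$$
g_{t,\theta}-g_{t,\theta'}=2B\epsilon\int_0^1\dot g_{t,\theta_\tau}\,d\tau.
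$$

Using $\mathcal C_{t,\theta_\tau}$ with $\tau$ uniform in $[0,1]$ proves the second claim. $\square$

## B Proof of Theorem 4.2

Fix the corpus and define $F_\theta=\sum_{i,t}(\omega_{it}-p)g_{it,\theta}$. Let $n_1$ be the number of hidden tokens. Replacing the actual counts in the two averages by $pN$ and $(1-p)N$ gives

$$
|\mathcal L_{\rm hid}(\theta)-\mathcal L_{\rm vis}(\theta)|\le\frac{2|F_\theta|}{pN}+\frac{4B|n_1-pN|}{pN}.
$$

The last term has expectation at most $4B/\sqrt{pN}$.

Let $\mathcal E$ be the event $\sum_{i,t}|\omega_{it}-p|\le4pN$. By (2), it fails with probability at most $e^{-pN}$. The gap never exceeds $4B$. So, with $X_\theta=F_\theta\mathbf 1_{\mathcal E}$,

$$
\mathbb E\sup_{\theta\in\Theta'}|\mathcal L_{\rm hid}-\mathcal L_{\rm vis}|\le\frac{2}{pN}\,\mathbb E\sup_{\theta\in\Theta'}|X_\theta|+\frac{8B}{\sqrt{pN}}.\tag{9}
$$

For a pair $\theta,\theta'$, take $(M,\Gamma)$ from Lemma 4.1. The masks of different sequences are independent, so Lemma 3.2 gives

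$$
\ln\mathbb Ee^{\lambda(F_\theta-F_{\theta'})}\le\kappa M\Gamma pN\lambda^2\qquad(|\lambda|\le1/M),
$$

with $\kappa=(B\log T)^{O(L^3)}$. We always have $|X_\theta-X_{\theta'}|\le4MpN$. For $u\le4MpN$, the choice $\lambda=u/(2\kappa M\Gamma pN)$ is at most $1/M$. Hence, for every $u>0$,

$$
\Pr\big[|X_\theta-X_{\theta'}|>u\big]\le2\exp\Big(-\frac{u^2}{4\kappa M\Gamma pN}\Big).\tag{10}
$$

Here $\sqrt{M\Gamma}=\Gamma_0\epsilon^\alpha$, with $\alpha=1/2$ in general and $\alpha=1$ in the smooth case.

We now chain from $X_0=0$ through nets of $\Theta'$ with radii $B2^{-j}$, for $j=1,\dots,J$. At level $j$ there are at most $\mathcal N(\Theta',2^{-j})^2$ links, each with $\epsilon=O(2^{-j})$. Bound the expected largest link at each level by (10), and the final remainder by $4MpN$. This gives

$$
\frac{\mathbb E\sup_{\Theta'}|X_\theta|}{pN}\le O(\Gamma_0\sqrt\kappa)\Big(2^{-J}+\frac1{\sqrt{pN}}\sum_{j=1}^J2^{-\alpha j}\sqrt{\ln\big(2\mathcal N(\Theta',2^{-j})\big)}\Big).
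$$

It remains to insert (1).

- For $\Theta$, take $\alpha=1/2$ and let $J\to\infty$. The sum is $O(\sqrt P)$.
- For $\Theta_r$ with $\alpha=1/2$, put $x=r^2\ln(2P)/(pN)$. The claim is trivial if $x\ge1$. Otherwise the bracket is $O(2^{-J}+2^{J/2}\sqrt x)$. Choosing $2^{-J}$ of order $x^{1/3}$ makes this $O(x^{1/3})$.
- For $\Theta_r$ with $\alpha=1$, let $J\to\infty$. Use Maurey's bound for $j\le\log(2P)$ and the volume bound for larger $j$. The sum is $O(r\ln^{3/2}(2P))$.

Since $\Gamma_0\sqrt\kappa=(B\log T)^{O(L^3)}$, the theorem follows from (9). $\square$

## C Proof of Theorem 6.1

Let $n$ be the number of visible bits.

**Part 1.** By Chebyshev's inequality, $|n-(1-p)T|\le5\sqrt T$ with probability at least $0.99$. Put

$$
k=\lceil(1-p)T+5\sqrt T\rceil+7,\qquad s=\lceil10\sqrt T\rceil+16.
$$

On this event $k-s+8\le n\le k-7$, and some bit is hidden if $T$ is large.

For a matrix $G\in\mathbb F_2^{T\times k}$, let the sequence be $Gz$ with $z$ uniform in $\mathbb F_2^k$. The class has one model for each $y\in\mathbb F_2^s$. Model $y$ assumes that the first $s$ coordinates of $z$ equal $y$. It solves the visible equations for the other coordinates and predicts accordingly. If there is no unique solution, it predicts $0$.

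Let $e(G)$ be half the expected fraction of hidden rows of $G$ that lie outside the span of the visible rows. The bit in any such row is uniform given the visible bits. So every learner has error at least $e(G)$, on average over $z$.

Let $e'(G)$ be the probability that the visible rows, restricted to the last $k-s$ columns, lack full column rank. For every $z$, the model with the correct $y$ has error at most $e'(G)$.

For a uniformly random $G$,

$$
\mathbb Ee(G)\ge\tfrac12(0.99)(1-2^{-7})>0.49,\qquad \mathbb Ee'(G)\le0.01+2^{-8}<0.02.
$$

Fix $G$ with $e(G)-e'(G)\ge0.4$. Every learner then has excess error at least $0.4$ for some $z$.

**Part 2.** We may assume that $|\mathcal F|\ge2$ and $\ln|\mathcal F|\le\sqrt T$. Let $w=\lceil(T\ln|\mathcal F|)^{1/3}\rceil$. The events $n<w$ and $n=T$ have exponentially small probability, which is absorbed in the bound.

The learner orders the visible positions at random as $v_1,\dots,v_n$. In round $j=n-w,\dots,n-1$, each model predicts the bit at $v_{j+1}$ from the bits at $v_1,\dots,v_j$. Exponential weights has average regret at most $\sqrt{\ln|\mathcal F|/(2w)}$ over these rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The learner picks a round $j$ uniformly and draws a model from the weights used in that round. It predicts all hidden bits with this model, using only the bits at $v_1,\dots,v_j$.

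Given $n$, $j$ and $v_1,\dots,v_j$, a random hidden position has the same distribution as $v_{j+1}$. So the learner's error equals its expected average online loss.

For a fixed model, let $\varphi(j)\in[0,1]$ be its error when a uniformly random set of $j$ bits is visible. Its expected average online loss is $\mathbb E\varphi(j)$, and its error is $\mathbb E\varphi(n)$. The binomial distribution is unimodal with largest probability $O_p(T^{-1/2})$. The laws of $j$ and $n$ are therefore within $O_p(w/\sqrt T)$ in total variation. The excess error is at most

$$
\sqrt{\frac{\ln|\mathcal F|}{2w}}+O_p\Big(\frac w{\sqrt T}\Big)=O_p\bigg(\Big(\frac{\log|\mathcal F|}{\sqrt T}\Big)^{1/3}\bigg).\qquad\square
$$
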